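# A Short Proof of the Coercivity Criterion for Pseudomonotone Variational Inequalities in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an upper hemicontinuous pseudomonotone operator with non-empty, $w^*$-compact, convex values on a non-empty closed convex subset of a reflexive Banach space. Daniilidis and Hadjisavvas proved that each of three coercivity conditions holds exactly when its variational inequality has a non-empty bounded set of strong solutions. We give a short self-contained proof, based on two applications of one elementary lemma on linear inequalities. No fixed point, KKM or minimax theorem is assumed.

**Key words:** Variational inequalities, coercivity, pseudomonotone operators, strong solutions.

# 1 Introduction

Coercivity conditions take the place of compactness in existence theorems for variational inequalities. For pseudomonotone operators in finite dimensions, Crouzeix [3] found a condition which, under standard regularity assumptions, holds exactly when the solution set is non-empty and compact. Daniilidis and Hadjisavvas [5, Corollary 6] obtained the corresponding equivalence for three coercivity conditions in reflexive spaces, for upper hemicontinuous pseudomonotone operators with $w^*$-compact convex values. Their result is Theorem 4 below. Bianchi and Pini [2] later gave versions for equilibrium problems.

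The proof in [5] relies on Ky Fan's lemma and on Sion's minimax theorem. For convex sets, Ky Fan's lemma has an elementary proof, due to Granas and Lassonde [6] (see also [8, Theorem 1]), and Sion's theorem has elementary proofs as well (see [1]). The existence of solutions for monotone problems on compact sets in finite dimensions is treated by elementary means in [4]. The simplest earlier route to Theorem 4 that we know is to insert such proofs into [5]. Besides the intersection lemma, that route needs:

- a minimax theorem, invoked twice;
- a further compactness argument, over finite enlargements of the coercivity set, for sufficiency;
- a separate argument extending dual solutions from a ball to the whole domain, for necessity.

Here the minimax theorem is replaced by a few lines, in which the existence lemma is applied again to a skew operator on a product space. This turns dual solutions on a ball into strong solutions on that ball, and the other two arguments become unnecessary. Indeed, a strong solution minimizes one linear functional, so it is global as soon as it is interior to the ball. Sufficiency then needs only one ball, and necessity reduces to the fact that a convex set which misses a sphere lies on one side of it.

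Our contribution is this shorter route; the individual devices are known. The induction in Lemma 1 is that of Granas and Lassonde, with affine functions in place of distances to convex sets. Proposition 2(i) is Minty's argument [9]. Associating a monotone operator with a saddle function is classical [10], and truncation by balls goes back to [7]. The necessity proof in [5] also uses a segment from a solution to a distant point.

# 2 Dual solutions, strong solutions and coercivity

Let $X$ be a real Banach space, let $K\subseteq X$ be non-empty, closed and convex, and let $T:K\to 2^{X^*}\setminus\{\emptyset\}$. We call $T$ *upper hemicontinuous* if it is upper semicontinuous along each segment of $K$ for the $w^*$-topology of $X^*$. We call it *pseudomonotone* (in Karamardian's sense) if, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle\ge 0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge 0. \tag{1}$$

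The sets of *solutions* and of *strong solutions* of the variational inequality are

$$S=\{x\in K:\ \forall y\in K,\ \exists x^*\in T(x):\ \langle x^*,y-x\rangle\ge0\},$$

$$S_{str}=\{x\in K:\ \exists x^*\in T(x),\ \forall y\in K:\ \langle x^*,y-x\rangle\ge0\}.$$

For $C\subseteq K$ put

$$D(C)=\{x\in K:\ \langle y^*,x-y\rangle\le 0\ \text{ for all } y\in C,\ y^*\in T(y)\}.$$

This set is convex and weakly closed. The elements of $D(K)$ are the *dual solutions*. For $R>0$ we write $K_R=\{x\in K:\|x\|\le R\}$.

From functional analysis we need only the basic properties of weak topologies. In particular, weakly compact sets are bounded. If $X$ is reflexive, then $K_R$ is weakly compact, and the weak and $w^*$-topologies of $X^*$ coincide.

**Lemma 1** *If $T$ is pseudomonotone and $C\subseteq K$ is non-empty, weakly compact and convex, then $C\cap D(C)\neq\emptyset$.*

**Proof:** By weak compactness, it suffices to solve in $C$ each finite system

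$$g_i(x):=\langle y_i^*,x-y_i\rangle\le0,\qquad i=1,\dots,n,$$

where $y_i\in C$ and $y_i^*\in T(y_i)$. We find a solution in $P=co\{y_1,\dots,y_n\}$ by induction on $n$. For $n=1$ take $y_1$.

For $n>1$, let $x$ minimize $g=\max_i g_i$ on $P$, and suppose that $g(x)>0$. Pick $x^*\in T(x)$. Since $x\in P$, some $j$ satisfies $\langle x^*,y_j-x\rangle\ge0$, and then $g_j(x)\le0$ by (1). By induction, there is $u\in P$ with $g_i(u)\le0$ for all $i\ne j$. For small $t>0$,

$$g\big((1-t)x+tu\big)\le\max\{(1-t)g(x),\ t\,g_j(u)\}<g(x),$$

which contradicts the choice of $x$. ■

The same lemma converts dual solutions into strong ones.

**Proposition 2** *Let $T$ be upper hemicontinuous, let $C\subseteq K$ be convex, and let $x\in C\cap D(C)$.*

*(i) For each $u\in C$ there is $q\in T(x)$ with $\langle q,u-x\rangle\ge0$.*

*(ii) If $X$ is reflexive, $C$ is weakly compact, and $T(x)$ is $w^*$-compact and convex, then there is $p\in T(x)$ with $\langle p,y-x\rangle\ge0$ for all $y\in C$.*

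**Proof:** (i) Otherwise the $w^*$-open set $\{q:\langle q,u-x\rangle<0\}$ contains $T(x)$. It then contains $T(z)$ for $z=x+t(u-x)\in C$ and small $t>0$. Thus $\langle z^*,x-z\rangle>0$ for $z^*\in T(z)$, contrary to $x\in D(C)$.

(ii) The set $C\times T(x)$ is weakly compact and convex in $X\times X^*$. To each of its points $v=(y,q)$ assign the continuous linear functional $Jv:(h,h^*)\mapsto\langle q,h\rangle-\langle h^*,y-x\rangle$. For $w=(u,p)$ in the same set,

$$\langle Jv,w-v\rangle=\langle q,u-x\rangle-\langle p,y-x\rangle=\langle Jw,w-v\rangle,$$

so $J$ is pseudomonotone. Lemma 1, applied to $J$, gives $(u,p)\in C\times T(x)$ such that

$$\langle q,u-x\rangle\le\langle p,y-x\rangle\qquad\text{for all } y\in C,\ q\in T(x).$$

By (i), some $q$ makes the left side non-negative. ■

We turn to the coercivity conditions of [5]. Each requires the existence of a weakly compact convex set $A\subseteq K$ with the stated property:

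$$\forall x\in K\setminus A,\ \forall x^*\in T(x),\ \exists y\in A:\ \langle x^*,x-y\rangle>0, \tag{C1}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \forall x^*\in T(x):\ \langle x^*,x-y\rangle>0, \tag{C2}$$

$$\forall x\in K\setminus A,\ \exists y\in A,\ \exists y^*\in T(y):\ \langle y^*,x-y\rangle>0. \tag{C3}$$

**Remark 3** *In each condition $A$ is necessarily non-empty, and (C3) says that $D(A)\subseteq A$. Trivially, (C2) implies (C1). If $T$ is pseudomonotone, then (1) shows that $S_{str}\subseteq D(K)$ and that (C3) implies (C2).*

**Theorem 4** (Daniilidis and Hadjisavvas) *Let $X$ be reflexive, and let $T$ be pseudomonotone and upper hemicontinuous, with $w^*$-compact convex values. Then (C1), (C2), (C3) and the following statement are equivalent:*

$$S_{str}\ \text{ is non-empty and bounded.} \tag{B}$$

**Proof:** We first note that

$$x\in D(K_R)\ \text{ and }\ \|x\|<R\quad\Longrightarrow\quad x\in S_{str}. \tag{2}$$

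Indeed, take $p$ from Proposition 2(ii) with $C=K_R$. For any $y\in K$ we have $x+t(y-x)\in K_R$ for small $t>0$, so $\langle p,y-x\rangle\ge0$.

By Remark 3, only two implications need proof.

(C1) $\Rightarrow$ (B). Condition (C1) gives $S_{str}\subseteq A$, so $S_{str}$ is bounded. Take $R>\sup_{a\in A}\|a\|$ and, by Lemma 1, a point $x\in K_R\cap D(K_R)$. By Proposition 2(ii), some $p\in T(x)$ satisfies $\langle p,x-y\rangle\le0$ for all $y\in K_R\supseteq A$. Hence (C1) forces $x\in A$, and $x\in S_{str}$ by (2).

(B) $\Rightarrow$ (C3). Take $R>r>\sup_{x\in S_{str}}\|x\|$. The convex set $D(K_R)$ contains $S_{str}$, so it has a point of norm less than $r$. By (2) it has no point of norm $r$, and therefore none of larger norm. Thus $D(K_R)\subseteq K_R$, which is (C3) with $A=K_R$. ■

This completes the proof of the main result. Each direction also has a version under fewer assumptions [5, Theorems 4 and 5]. These versions are not needed above. We recover them by restoring, in condensed form, the two arguments of [5] that the proof of Theorem 4 avoids.

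**Proposition 5** *Let $T$ be pseudomonotone, with arbitrary non-empty values.*

*(i) In any Banach space, if $T$ is upper hemicontinuous and (C2) holds, then $S\ne\emptyset$.*

*(ii) If $X$ is reflexive and $D(K)$ is non-empty and bounded, then (C3) holds.*

**Proof:** (i) For finite $F\subseteq K$, the set $C=co(A\cup F)$ is weakly compact. Lemma 1 gives a point of $C\cap D(C)$, which lies in $A$ by Proposition 2(i) and (C2). So $A\cap D(F)\neq\emptyset$ for every finite $F$. Weak compactness of $A$ gives $D(K)\neq\emptyset$, and $D(K)\subseteq S$ by Proposition 2(i).

(ii) Let $x\in D(K_R)$ with $\|x\|<R$, and let $y\in K$, $y^*\in T(y)$. Choose $z=x+t(y-x)\in K_R$ with $0<t<1$, and $z^*\in T(z)$. Then $\langle z^*,z-x\rangle\ge0$, so $\langle z^*,y-z\rangle\ge0$. By (1), $\langle y^*,y-z\rangle\ge0$, that is, $\langle y^*,y-x\rangle\ge0$. Hence (2) holds with $D(K)$ in place of $S_{str}$. The proof of (B) $\Rightarrow$ (C3) applies with the same replacement. ■

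# 3 The case of finite dimension

Now let $X=\mathbb R^n$. Consider the recession cone of $K$ and the polar cone of the range of $T$:

$$K_\infty=\{d:\ a+td\in K\ \text{ for all } a\in K,\ t\ge0\},$$

$$T(K)^o=\{d:\ \langle y^*,d\rangle\le0\ \text{ for all } y\in K,\ y^*\in T(y)\}.$$

Crouzeix's condition [3] is

$$K_\infty\cap T(K)^o=\{0\}. \tag{CR}$$

The recession argument of [5] adds this condition to the list, which gives [5, Corollary 9].

**Corollary 6** *Let $X=\mathbb R^n$, and let $T$ be pseudomonotone and upper hemicontinuous, with compact convex values. Then each of (C1), (C2), (C3) and (CR) holds exactly when $S_{str}$ is non-empty and compact.*

**Proof:** By (2) and Remark 3, $S_{str}=D(K)$, which is closed. By Theorem 4, it remains to show that (B) implies (CR) and that (CR) implies (C3).

If $x\in D(K)$ and $d\in K_\infty\cap T(K)^o$, then $x+td\in D(K)$ for all $t\ge0$. So (B) forces $d=0$.

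If (C3) fails, then for each large integer $k$ there is $x_k\in D(K_k)$ with $\|x_k\|>k$. Along a subsequence, $x_k/\|x_k\|$ tends to a unit vector $d$. For $a\in K$ and $t\ge0$, the points $a+t(x_k-a)/\|x_k\|$ eventually lie in $K$ and tend to $a+td$. Thus $d\in K_\infty$. For $y\in K$ and $y^*\in T(y)$, we have $\langle y^*,x_k-y\rangle\le0$ once $k\ge\|y\|$. Dividing by $\|x_k\|$ and passing to the limit gives $\langle y^*,d\rangle\le0$. Thus $d\in T(K)^o$, and (CR) fails. ■
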